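# Sparsest Equilibria in Inspection Games with Heterogeneous Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** McCann and Dahan solve an inspection game on $n$ locations with up to $n$ inspection plans per inspector type. A dimension count suggests that generic detection rates can force this many. We show that the count is misleading, and identify an explicit integer $K$ that governs the sparsest exact equilibrium. If no ties occur when the locations are partitioned into zones, then for almost all detection rates every equilibrium inspection strategy uses at least $K$ plans, summed over types. For every instance, we construct one with $\eta K^{1+o(1)}$ plans per type, where $\eta$ is a logarithmic precision parameter. Examples show that the factor $\eta$ is necessary, up to $O(\log n)$. As an application, suppose that capacities are equal, information is complete, and rates and damage values are drawn independently from fixed bounded densities on $[0,1]$. Then, with high probability, each player needs $\sqrt n$ plans and $n^{1/2+o(1)}$ suffice.

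**Key words:** inspection games; support size; permutahedron; couplings; lower bounds

## 1. Introduction

### 1.1. Motivation

An agency that randomizes its inspections must be ready to execute every plan in the support of its strategy. For this reason, McCann and Dahan (2025) emphasize that their equilibria have linear support. Their inspector divides the locations into zones and rotates resources within each zone, so that all locations of a zone have the same detection probability. A zone with $n$ locations takes $n$ plans.

Special rates allow far fewer. If the rates form an arithmetic progression, one plan and its reversal suffice. For generic rates, however, linear support looks unavoidable: mixing $k$ plans provides $k-1$ free probabilities, whereas equalizing $n$ locations imposes $n-1$ equations. This leads to our question: *How many plans does an exact equilibrium require, and which features of the instance determine that number?*

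### 1.2. Contributions

– We prove two lower bounds for instances whose zones are determined without ties (Proposition 1). The first, $\kappa$, measures the imbalance between strong and weak resources. The second, $\beta\le\lceil\sqrt n\rceil$, comes from a rank argument and holds for almost all rates.

– For every instance, we construct an equilibrium strategy with $\eta K^{1+o(1)}$ plans per type, where $K=\max\{\beta,\kappa\}$ (Theorem 1). The construction takes polynomial time on rational data. It allows arbitrary capacities and type distributions.

– We exhibit instances, on sets of rates of positive measure, that require $\Omega(\eta K/\log n)$ plans (Theorem 2).

– For one inspector type, no ties, and independent rates with polynomially bounded densities, these bounds determine the minimum support within a factor $n^{o(1)}$ with high probability (Corollary 1). With equal capacities, complete information and i.i.d. data, the exponent is $1/2$ for both players (Corollary 2).

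### 1.3. Related Work

The closest result is that of McCann and Dahan (2025), who use at most $n-r+1$ plans per inspector type when there are $r$ zones. It extends McCann and Dahan (2022). Bahamondes and Dahan (2024) obtain linear support for a related game with homogeneous resources.

Equalizing one zone amounts to writing the center of a permutahedron as a convex combination of vertices. Carathéodory's theorem gives $n$ vertices, and Kletti et al. (2022) compute such decompositions for fair ranking. That number is optimal for almost every target point. We are not aware of an earlier sublinear bound for the center of a generic permutahedron.

Small supports are classical for approximate equilibria (Althöfer 1994, Lipton et al. 2003), and Chen et al. (2026) study sparse approximate correlated equilibria. Our equilibria are exact. In general bimatrix games, minimizing the support of an exact equilibrium is NP-hard (Gilboa and Zemel 1989).

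Our proofs borrow several ideas. The rank argument is a version of the principle that locally linearly dependent operators have a combination of small rank (Brešar and Šemrl 1999). The definition of $\kappa$ is akin to the mean condition for complete mixability (Wang and Wang 2011). The sliding window in Lemma 3 resembles the scheduling method of Gonzalez and Sahni (1978). Lemma 4 uses lattice points on a sphere (Behrend 1946) and cancellation along cosets, as in matching vector codes (Dvir et al. 2011). We combine the last two ideas with a binary expansion to obtain a sample space of nearly linear size.

## 2. Problem Description

We recall the game $\Gamma$ of McCann and Dahan (2025). Locations $1,\dots,n$ have positive integer capacities $c_1\ge\dots\ge c_n$ with sum $m$. The players privately draw independent types from finite sets $\Theta_I$ and $\Theta_A$. Every type has positive probability.

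An inspector of type $\theta$ has detection rates $1\ge d^\theta_1\ge\dots\ge d^\theta_n\ge0$. Resources of rate zero are called *fictitious*. An inspection plan is a permutation $\varphi$, which sends resource $\varphi(\ell)$ to location $\ell$. Each adversary type has $m$ items with nonnegative damage values, and an allocation plan places $c_\ell$ of them at each location $\ell$.

A strategy specifies a distribution over plans for each type. Let $\zeta_\ell$ be the expected detection rate at $\ell$, and $\xi_\ell$ the expected total damage value there, both averaged over types and plans. The inspector maximizes $\sum_\ell\zeta_\ell\xi_\ell$ and the adversary minimizes it. Nash equilibria are exactly the pairs of optimal strategies.

Let $\xi^0$ be the expected damage vector when every type fills locations $1,\dots,n$ in order, least valuable items first. Set $k_0=0$. While $k_{i-1}<n$, let $k_i$ be the largest maximizer over $k>k_{i-1}$ of

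$$\frac1{k-k_{i-1}}\sum_{\ell=k_{i-1}+1}^k\xi^0_\ell. \tag{1}$$

This defines *zones* $Z_i=\{k_{i-1}+1,\dots,k_i\}$ of sizes $n_i$, for $i=1,\dots,r$. Write $\bar d_j=\mathbb E[d_j^\theta]$. Let $\bar\xi_i$ and $\bar\zeta_i$ be the averages of $\xi^0$ and $\bar d$ over $Z_i$. We use the following result.

**FACT** (McCann and Dahan 2025, Lemma 1, Propositions 1–2, Theorem 1). *We have $\bar\xi_1>\dots>\bar\xi_r$. There is an equilibrium with $\zeta_\ell=\bar\zeta_i$ and $\xi_\ell=\bar\xi_i$ for all $i$ and $\ell\in Z_i$, in which each inspector type uses at most $n-r+1$ plans. The value of $\Gamma$ is $\sum_i n_i\bar\zeta_i\bar\xi_i$.*

We call $\Gamma$ *tie-free* if each maximizer in (1) is unique. This condition does not involve the detection rates. It holds for almost all damage values, since a tie is a nontrivial linear equation in them.

The *size* of a strategy is the number of pairs (type, plan) that it uses with positive probability. We study $s(\Gamma)$, the minimum size of an equilibrium inspection strategy.

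## 3. Characterization and Computation of Sparse Equilibria

### 3.1. Preliminary Analysis

We first describe all equilibrium inspection strategies of a tie-free game.

**LEMMA 1.** *An inspection strategy with $\zeta_\ell=\bar\zeta_i$ for all $i$ and $\ell\in Z_i$ is optimal. If $\Gamma$ is tie-free, then every optimal strategy has this property, and some optimal strategy of size $s(\Gamma)$ uses only plans with $\varphi(Z_i)=Z_i$ for all $i$.*

For $j\in Z_i$, define the deviation $x_j=\bar d_j-\bar\zeta_i$. A zone is *active* if it contains a nonzero deviation. Let $X_i^+(t)$ be the sum of the $t$ largest positive deviations in $Z_i$, or of all of them if there are fewer than $t$. Define $X_i^-(t)$ in the same way from the absolute values of the negative deviations.

Let $\kappa$ be the least positive integer $k$ such that

$$X_i^+(t)\le X_i^-(kt)\quad\text{and}\quad X_i^-(t)\le X_i^+(kt)\qquad\text{for all } i \text{ and all integers } t\ge1. \tag{2}$$

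Let $\beta$ be the least positive integer $k$ such that

$$\sum_{i\text{ active}}\left(\lceil n_i/k\rceil-1\right)\le k-1. \tag{3}$$

Finally, let $\gamma$ be the smallest nonzero $|x_j|$, with $\gamma=1$ if there is none, and set

$$K=\max\{\beta,\kappa\},\qquad \eta=\log_2(2n/\gamma).$$

The left side of (3) is less than $n/k$, so $\beta\le\lceil\sqrt n\rceil$. Equality holds when all locations form one active zone. Clearly $\kappa\le n$.

If $X_i$ is the total positive deviation in $Z_i$, then $\min\{t/n_i,1\}X_i\le X_i^\pm(t)\le\min\{t,X_i\}$. Hence, whenever some zone is active,

$$\kappa\le\max_{i\text{ active}}\lceil n_i/X_i\rceil. \tag{4}$$

**EXAMPLE 1.** Consider one zone and one inspector type. Suppose that $q$ resources have rates in $[1/2,1]$, where $1\le q\le n/4$, and that the rest are fictitious. Positive deviations are at least $1/4$, and negative deviations have magnitude between $q/(2n)$ and $q/n$. Condition (2) at $t=1$ and inequality (4) give $n/(4q)\le\kappa\le\lceil4n/q\rceil$. Thus $K=\Theta(\max\{\sqrt n,n/q\})$ and $\eta=O(\log n)$. Rotation uses $n$ plans for every $q$. △

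### 3.2. Lower Bounds

The dimension count of Section 1.1 fails because the equalization equations can be dependent. What it actually bounds is the rank of the averaged assignment matrix. A mixture of few plans also has sparse columns, which forces that rank to be large.

**LEMMA 2.** *Let $M_1,\dots,M_k$ be $n\times q$ matrices, each with at most one nonzero entry per column. Suppose that each column index is associated with one zone, which contains that column's nonzero entries in all the matrices. Then the following holds for almost every $d\in\mathbb R^q$. If some convex combination of $M_1d,\dots,M_kd$ is constant on each zone, then*

$$\sum_i\left(\lceil n_i/k\rceil-1\right)\le k-1,$$

*where the sum is over the zones on which the constant is nonzero.*

Condition (2) is a counting obstruction. Under $k$ plans, the $t$ strongest resources of a zone visit at most $kt$ locations, and weak resources must offset them there.

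**PROPOSITION 1.** *If $\Gamma$ is tie-free, then $s(\Gamma)\ge\kappa$. Moreover, fix tie-free capacities and adversary data, the inspector's type probabilities, and the set of fictitious resources. Then $s(\Gamma)\ge\beta$ for Lebesgue-almost every choice of the other rates.*

### 3.3. Equilibrium Construction

Rotation is cheap on a small set of locations whose deviations sum to zero. Generic rates have no such proper subsets, but one round of random swaps can create them.

**LEMMA 3.** *Let $x\in\mathbb R^N$ have nonzero entries that sum to zero. Suppose that $N\le K^2$ and that $x$, viewed as one zone, satisfies (2) with $k=K$. Then one can choose disjoint pairs of coordinates, and a probability of swapping each pair, so that the coordinates of the expected vector split into zero-sum groups of size at most $10K$.*

After merging groups, we must run $O(K)$ random experiments simultaneously, each with $O(K)$ outcomes. The standard coupling bound (see, e.g., Li 2021) gives $O(K^2)$ joint outcomes, which yields no saving when $K=\sqrt n$. The next lemma exploits the fact that each experiment has few distinct probabilities.

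**LEMMA 4.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. Let $B\ge2$ be an integer, and consider at most $B$ distributions. Suppose that each has at most $B$ outcomes, whose probabilities are at least $B^{-3}$ and take at most $w$ distinct values. Then all the distributions can be realized by random variables on one probability space with at most $C_\varepsilon wB^{1+\varepsilon}$ points.*

The swaps of Lemma 3 need not fit these hypotheses. We therefore implement them approximately and cancel the error exactly afterward.

**Algorithm 1: Computation of a Sparse Inspection Strategy**

1. Leave resources with zero deviation in place. In each zone, use Lemma 3 if needed to partition the other locations into zero-sum classes of size at most $30K$.
2. Round the swap probabilities to $O(\eta)$ binary digits, and realize all swaps with $O(\eta)$ permutations.
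3. Cancel the rounding errors by random swaps between consecutive classes, followed by rotations within classes. Couple these experiments using Lemma 4.
4. For every inspector type, compose independent draws from steps 2 and 3.

The details of each step appear in the proof of our main result.

**THEOREM 1.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that every instance satisfies*

$$s(\Gamma)\le C_\varepsilon\,|\Theta_I|\,\eta\,K^{1+\varepsilon}.$$

*For rational data, a strategy meeting this bound can be computed in polynomial time. In tie-free games, $s(\Gamma)\ge K$ for almost all rates, in the sense of Proposition 1.*

For a tie-free game as in Example 1, the minimum support is therefore $n^{o(1)}\max\{\sqrt n,n/q\}$ for almost all rates.

McCann and Dahan show that their equilibrium can be computed without knowing the detection rates. In a tie-free game with one zone and one inspector type, a strategy that works for all rates needs $n$ plans, because it must equalize $(1,0,\dots,0)$. Theorem 1 shows that using the rates can reduce the support almost to the square root of this number.

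## 4. Necessity of the Precision Factor

Deviations on widely separated scales can force the strategy to contain probabilities on many scales. This obstruction is captured by neither $\beta$ nor $\kappa$.

**THEOREM 2.** *Let $g,h$ be positive integers with $gh\ge2$, and let $n=(gh)^2$. Consider unit capacities, one type per player, and damage values $1,\dots,n$. On a set of rate vectors of positive measure,*

$$K=\sqrt n,\qquad \eta=\Theta(h\log n),\qquad s(\Gamma)\ge\frac{hK}2=\Omega\!\left(\frac{\eta K}{\log n}\right).$$

Thus the linear dependence on $\eta$ in Theorem 1 is optimal up to a logarithmic factor, even after a null set of rates is discarded. Taking $g=1$ shows that $n/2$ plans may be needed although $K=\sqrt n$.

## 5. Random Instances

A small amount of randomness in the rates rules out the examples of Section 4. In this section, random rates are sorted after they are drawn.

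**COROLLARY 1.** *Consider a tie-free game with one inspector type, whose rates are independent with densities on $[0,1]$ bounded by $D$. With probability at least $1-4/n$,*

$$K\le s(\Gamma)\le C_\varepsilon\log(2nD)\,K^{1+\varepsilon}\qquad\text{for every }\varepsilon>0.$$

When capacities are equal, the same tools apply to the adversary.

**COROLLARY 2.** *Fix $\varepsilon>0$, an integer $c\ge1$, and two bounded densities on $[0,1]$. Consider $n$ locations of capacity $c$ and one type per player. Draw the rates from the first density and the damage values from the second, all independently. With probability tending to one as $n\to\infty$:*

*(i) in every equilibrium, each player uses at least $\sqrt n$ plans;*

*(ii) in some equilibrium, each player uses at most $n^{1/2+\varepsilon}$ plans.*

## 6. Conclusion

For tie-free games and almost all rates, two explicit quantities determine the size of the sparsest inspection strategy, up to the factor $|\Theta_I|\eta K^{o(1)}$. On the random instances of Corollary 2, the linear support of McCann and Dahan can be reduced to exponent $1/2$, and no further.

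The improvement is asymptotic. Our subpolynomial factor is $\exp(O((\log K)^{2/3}\log\log K))$ with large constants, so we claim no saving for small port networks. We leave open whether this factor can be removed, and how sparse the adversary's strategy can be when capacities differ.

## Proofs of Statements

### Proof of Lemma 1

The payoff depends on the inspection strategy only through $\zeta$, so the first assertion follows from the Fact.

Now let $\Gamma$ be tie-free, and consider an optimal strategy. List the locations of each zone $Z_i$ as $\ell_1,\dots,\ell_{n_i}$ in nonincreasing order of $\zeta$. Let each adversary type take the items placed in $Z_i$ in the definition of $\xi^0$, and fill the zone in this new order, least valuable first. Let $\xi$ be the resulting damage vector, and put $\Xi_h=\xi_{\ell_1}+\dots+\xi_{\ell_h}$.

Locations $\ell_1,\dots,\ell_h$ have no more total capacity than the first $h$ locations of $Z_i$. Since the maximizer in (1) is unique, $\Xi_h<h\bar\xi_i$ for $1\le h<n_i$. Also $\Xi_{n_i}=n_i\bar\xi_i$. Summation by parts gives

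$$\sum_{\ell\in Z_i}\zeta_\ell(\xi_\ell-\bar\xi_i)=\sum_{h=1}^{n_i-1}(\zeta_{\ell_h}-\zeta_{\ell_{h+1}})(\Xi_h-h\bar\xi_i)\le0,$$

with equality only if $\zeta$ is constant on $Z_i$. Therefore

$$\sum_\ell\zeta_\ell\xi_\ell\le\sum_i\bar\xi_i\sum_{\ell\in Z_i}\zeta_\ell\le\sum_i n_i\bar\xi_i\bar\zeta_i,$$

where the second step applies the rearrangement inequality to each type and plan. The right side is the value of the game, so both inequalities are equalities.

The first equality makes $\zeta$ constant on each zone. Since the $\bar\xi_i$ are strictly decreasing, the second implies that every plan used by type $\theta$ places the multiset $\{d_j^\theta:j\in Z_i\}$ in $Z_i$. The constant is thus $\bar\zeta_i$. Exchanging resources of equal rate makes every plan preserve the zones, without changing $\zeta$ or increasing the size. □

### Proof of Lemma 2

For $\lambda$ with $\sum_t\lambda_t=1$, let $A(\lambda)=\sum_t\lambda_tM_t$. Let $\Pi$ be the linear map that subtracts the average on each zone. The hypothesis is that $\Pi A(\lambda)d=0$ for some $\lambda$.

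Suppose that a $k\times k$ minor of $\Pi A(\lambda)$ is nonzero. Cramer's rule then expresses $k$ coordinates of $d$ as smooth functions of $\lambda_1,\dots,\lambda_{k-1}$ and the other $q-k$ coordinates. Hence $d$ lies in a smooth image of an open subset of $\mathbb R^{q-1}$, which is a null set. There are finitely many minors. So, for almost every $d$, every solution $\lambda$ satisfies $\operatorname{rank}\Pi A(\lambda)\le k-1$.

The matrix $A(\lambda)$ is block diagonal, with one block per zone. If the constant on $Z_i$ is nonzero, its block has no zero row. A set of columns spanning the block's column space must then have supports covering $Z_i$. Each column has at most $k$ nonzero entries, so the block has rank at least $\lceil n_i/k\rceil$. Applying $\Pi$ lowers the rank of each block by at most one. Summing over blocks proves the claim. □

### Proof of Proposition 1

By Lemma 1, take a zone-preserving optimal strategy of size $k=s(\Gamma)$.

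Fix a zone $Z_i$, and let $t$ be at most its number of positive deviations. Let $T$ consist of its first $t$ indices. Let $R$ be the set of locations that receive an index of $T$ under some used plan. Then $R\subseteq Z_i$ and $t\le|R|\le kt$. Let $T'$ consist of the last $|R|-t$ indices of $Z_i$.

Every used plan places all of $T$ in $R$, together with $|R|-t$ other indices of $Z_i$. For type $\theta$, the total rate on $R$ is thus at least $\sum_{j\in T\cup T'}d_j^\theta$. Taking expectations,

$$0=\sum_{\ell\in R}(\zeta_\ell-\bar\zeta_i)\ge\sum_{j\in T\cup T'}x_j\ge X_i^+(t)-X_i^-(kt).$$

Larger $t$ follow by monotonicity, and the other half of (2) is symmetric. Hence $k\ge\kappa$.

For the second claim, index columns by the nonfictitious pairs $(\theta,j)$. To each used pair $(\theta,\varphi)$, associate the $0$–$1$ matrix with a one in row $\ell$ and column $(\theta,\varphi(\ell))$ whenever that column exists. Then $\zeta$ is a convex combination of these $k$ matrices applied to the rate vector.

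The zones do not depend on the rates, and there are finitely many possible supports. So Lemma 2 applies to all of them outside a single null set. Every active zone has $\bar\zeta_i>0$, so (3) holds and $k\ge\beta$. □

### Proof of Lemma 3

*Step 1: a forest of bounded degree.* We construct a forest on the coordinates, of maximum degree at most $5K$, whose edges join entries of opposite sign. The edges carry positive weights, and the weights at each vertex $v$ sum to $|x_v|$.

Maintain two lists of positive residual amounts, initially the magnitudes of the positive and of the negative entries. The lists will always have equal totals and satisfy (2) with $k=K$. At each iteration, name them

$$u_1\ge\dots\ge u_p,\qquad w_1\ge\dots\ge w_q,\qquad\text{with }u_p\ge w_q.$$

Pad both with zeros, and write $U$ and $W$ for their prefix sums.

Let $j$ be the largest index with $w_j+\dots+w_{j+K-1}\ge u_p$. It exists because $u_p\le U(1)\le W(K)$. Then

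$$\rho:=u_p-(w_{j+1}+\dots+w_{j+K})\in(0,\;w_j-w_{j+K}].$$

Join the vertex of $u_p$ to that of $w_j$ with weight $\rho$. Join it also to those of $w_{j+1},\dots,w_{\min\{j+K,q\}}$, using their full amounts as weights. Subtract the weights and delete exhausted vertices. Of the vertices involved, only that of $w_j$ can survive. Its list remains sorted because $w_j-\rho\ge w_{j+K}$.

We check that the new prefix sums $U'$ and $W'$ satisfy (2).

- If $Kt<j$, then $U'(t)\le U(t)\le W(Kt)=W'(Kt)$.
- If $Kt\ge j$, then $U'(t)\le U(t+1)-u_p\le W(Kt+K)-u_p=W'(Kt)$.
- If $Kt<p$, then $W'(t)\le W(t)\le U(Kt)=U'(Kt)$.
- If $Kt\ge p$, then $U'(Kt)$ is the common total, so it is at least $W'(t)$.

The process therefore continues until both lists are empty. Each iteration adds a star that shares at most one vertex with the union of all later stars, so the graph is a forest.

It remains to bound the degrees. Call an iteration *long* if $j+K\le q$, and *short* otherwise. A long iteration deletes at least $K$ vertices, so there are at most $N/K\le K$ of them.

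A vertex that takes part in a short iteration and survives becomes last in its list. We claim that the next iteration, if short, deletes it. This is clear if the vertex plays the role of $u_p$, or that of $w_q$ with $j<q$. If it plays the role of $w_q$ with $j=q$, then $w_q\ge u_p\ge w_q$, so it is again exhausted.

Thus, whenever a vertex gains an edge and survives, the iteration is long, or immediately precedes a long one, or immediately precedes that vertex's deletion. This accounts for at most $2K+1$ edges. The deleting iteration adds at most $K+1$. Every degree is therefore at most $3K+2\le5K$.

*Step 2: swaps and groups.* Root each tree and process it downward. Mark each vertex that is not a root, not a leaf, and not designated by its parent. Each marked vertex $v$ designates one child $v^\dagger$. The pairs $\{v,v^\dagger\}$ are disjoint.

For any vertex $v$, let $g_v$ be the total weight of the edges to its children, multiplied by the sign of $x_v$. For a child $u$, the number $x_u-g_u$ is the weight of its parent edge, multiplied by the sign of $x_u$. Hence

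$$\sum_{u\text{ child of }v}(x_u-g_u)=-g_v. \tag{5}$$

Swap each pair $\{v,v^\dagger\}$ with probability $g_v/(x_v-x_{v^\dagger})$. This lies in $[0,1]$ because the two entries have opposite signs and $|g_v|\le|x_v|$. The expected vector $y$ satisfies:

- $y_u=x_u=g_u$ at each root $u$;
- $y_{v^\dagger}=x_{v^\dagger}+g_v$ at each designated vertex;
- $y_u=x_u-g_u$ at every other vertex.

Form one group from each root and its children. Its sum is zero by (5). For each marked $v$, form one group from the children of $v$ and the children of $v^\dagger$. By (5), the former sum to $-g_v+(g_v+g_{v^\dagger})=g_{v^\dagger}$ and the latter to $-g_{v^\dagger}$.

Every parent is exactly one of a root, a marked vertex, or a designated vertex. The groups therefore partition the coordinates, and each has size at most $10K$. □

### Proof of Lemma 4

*Step 1: linear forms and subspaces.* Put

$$t=\max\{2,\lceil(\log_2B)^{1/3}\rceil\},\qquad h=\lceil(\log_2B)/t\rceil+t+2.$$

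Then $h\le t^2+t+2\le2^{t^2}$. The vectors in $\{0,\dots,2^t-1\}^h$ have at most $h4^t$ distinct squared norms. Hence some sphere centered at the origin contains a set $S$ of at least $2^{t(h-2)}/h\ge B$ of them.

Choose a prime $p$ with $h2^t<p\le h2^{t+1}$, and let $G=\mathbb F_p^{h+1}$. Then

$$p^{h-t}\ge B,\qquad |G|\le(2h)^{h+1}2^{t(h+1)}\le B\,2^{O(t^2\log t)}=O_\varepsilon(B^{1+\varepsilon}). \tag{6}$$

Expand each $y\in S$ in binary as $y=\sum_{j=0}^{t-1}2^ju_j$, with $u_j\in\{0,1\}^h$. Define a nonzero linear form on $G$ and a subspace of $G$ by

$$F_y(z,z_0)=\langle z,y\rangle+z_0,\qquad H_y=\operatorname{span}\{(u_j,-\langle u_j,y\rangle):0\le j<t\}.$$

Clearly $H_y\subseteq\ker F_y$. By (6), this kernel contains at least $B$ cosets of $H_y$.

We claim that $F_{y'}$ does not vanish on $H_y$ for any $y'\in S\setminus\{y\}$. Its values on the generators are the residues of the integers $\langle u_j,y'-y\rangle$, which have absolute value less than $p$. These integers are not all zero, because $\|y'\|=\|y\|$ gives

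$$\sum_j2^j\langle u_j,y'-y\rangle=\langle y,y'-y\rangle=-\tfrac12\|y'-y\|^2\ne0.$$

This proves the claim. Consequently, $F_{y'}$ takes every value equally often on every coset of $H_y$.

*Step 2: the sample space.* We may assume $w\le B$. Set

$$W=wB|G|,\qquad J=\lceil\log_2(B^3W)\rceil=O(\log B),\qquad T=W+B(2^J-1)\ge B^3W.$$

The space consists of $w$ copies of $G$ and $BJ$ further points, called *coins*. For each $0\le j<J$, exactly $B$ coins have weight $2^j$.

Index the given distributions by distinct elements $y\in S$. Let $\rho_{y,g}$ be the $g$-th distinct outcome probability of distribution $y$. Let $\tau_{y,g}$ be the fractional part of $T\rho_{y,g}$, or zero if there is no $g$-th value. Define $\chi:\mathbb F_p\to\mathbb R$ by $\chi(0)=1$, $\chi(1)=-1$, and $\chi=0$ elsewhere. Give the point $z$ of copy $g$ the weight

$$B+\sum_y\frac{\tau_{y,g}}{|H_y|}\,\chi(F_y(z)).$$

The sum has at most $B$ terms, each of magnitude less than one, so the weight is positive. Since $\chi$ sums to zero, each copy weighs $B|G|$ and the whole space weighs $T$. Probabilities are weights divided by $T$.

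By Step 1, the terms indexed by $y'\ne y$ cancel on each coset of $H_y$. In copy $g$, every such coset inside $\ker F_y$ therefore weighs exactly

$$B|H_y|+\tau_{y,g}. \tag{7}$$

*Step 3: realizing a distribution.* Fix $y$. We must partition the space so that an outcome of probability $\rho$ receives weight $T\rho$.

Give each outcome of probability $\rho_{y,g}$ its own coset of $H_y$ inside $\ker F_y$ in copy $g$. By (7), every outcome's remaining deficit is an integer. Since $T$ is an integer, so is the total weight assigned. Since $W$ is an integer, so is the total weight of the unassigned points in the copies. Give all of those points to one outcome.

The deficits are still integers, and they are nonnegative because $T\rho\ge W$. Their sum is the total weight of the coins. Assign the coins from heaviest to lightest. When a coin of weight $2^j$ is next, the deficits sum to more than $B(2^j-1)$. One of the at most $B$ deficits is thus at least $2^j$, and we assign the coin to that outcome. At the end, all deficits are zero.

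The space has $w|G|+BJ=O_\varepsilon(wB^{1+\varepsilon})$ points. □

### Proof of Theorem 1

The lower bound is Proposition 1. For the upper bound, we construct a random zone-preserving permutation $\varphi$ with $\mathbb E[x_{\varphi(\ell)}]=0$ for all $\ell$. By Lemma 1, it is optimal for every type to use this distribution. Indices with $x_j=0$ stay fixed and are ignored. Put $b=30K$.

*Step 1: classes.* A zone with at most $b$ remaining indices forms a single class. Call the other zones *large*.

Consider a large zone with $N$ remaining indices. It is active, so (3) gives $\lceil n_i/\beta\rceil\le\beta$ and hence $N\le K^2$. Apply Lemma 3. Merge groups until their size reaches $10K$, repeat, and add any remainder to the last class. This gives zero-sum classes $C_1,\dots,C_a$ of sizes between $10K$ and $b$.

Since $n_i>30\beta$, we have $a\le n_i/(10K)\le\lceil n_i/\beta\rceil-1$. By (3), the large zones have fewer than $K$ classes in total.

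In a large zone, the swap probabilities that make all class sums zero form a nonempty polytope, cut from a unit cube by $a$ equations. Replace our probabilities by a vertex of this polytope. At most $a$ of them are then fractional. Since $2a<10K$, every class contains a location that receives a fixed entry of $x$, of magnitude at least $\gamma$.

*Step 2: rounding.* Let $J=\lceil\log_2(8bn/\gamma)\rceil$, which is $O(\eta)$ because $K\le n$. Round each swap probability down to a multiple of $2^{-J}$. Every such multiple in $[0,1]$ is the probability of an event in the $(J+1)$-point space with masses $2^{-1},\dots,2^{-J},2^{-J}$. All swaps in all zones can thus be realized by one random permutation matrix $Q_1$ taking at most $J+1$ values.

Let $y=\mathbb E[Q_1]x$. Entries of $x$ in one zone differ by at most one, so rounding changes each expected entry by at most $2^{-J}$. Therefore:

- $y$ sums to zero on each zone;
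- its sum on any union of classes has magnitude at most $\gamma/(8b)$;
- in a large zone, $M_j:=\max_{\ell\in C_j}|y_\ell|\ge\gamma$.

It follows that $C_j$ contains an entry at least $M_j/(2b)$ and an entry at most $-M_j/(2b)$. Indeed, the other entries of the class must offset at least half of an entry of magnitude $M_j$.

*Step 3: exact correction.* In a large zone, let $E_j$ be the sum of $y$ on $C_1\cup\dots\cup C_j$, so that $E_0=E_a=0$. For $1\le j<a$, put $M=\max\{M_j,M_{j+1}\}$ and

$$f=\max_{C_j}y-\min_{C_{j+1}}y,\qquad g=\max_{C_{j+1}}y-\min_{C_j}y,\qquad \alpha=\frac{g+2E_j}{f+g}.$$

We have $f,g\in[M/(2b),2M]$ and $|2E_j|\le M/(4b)$. Hence both $\alpha$ and $1-\alpha$ are at least $1/(16b)$.

Define *experiment $j$* as follows. With probability $\alpha$, swap the contents of the two locations defining $f$. Otherwise, swap those defining $g$. Applied to $y$, this transfers an expected amount $\alpha f-(1-\alpha)g=2E_j$ from $C_j$ to $C_{j+1}$. Then shift each of the two classes cyclically by a uniform offset, with the pair of offsets independent of the swap.

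We couple the two offsets using Euclid's algorithm. If the class sizes are $p\ge q$, measure probability in units of $1/(pq)$. We must match $p$ piles of size $q$ with $q$ piles of size $p$. Match $q$ piles of the first kind, in full, to distinct piles of the second kind. What remains is the same matching problem for $(p-q,q)$, and we recurse.

Each match exhausts a pile, so there are at most $p+q$ matches. Their amounts are the successive divisors in Euclid's algorithm, which are $O(\log b)$ positive integers. Experiment $j$ therefore has at most $4b$ outcomes. Their probabilities take $O(\log b)$ values, each at least $1/(16b^3)$.

Now choose a parity uniformly at random. In every large zone, run the experiments whose index $j$ has that parity. Apply a uniform cyclic shift to every other class, including the classes of zones that are not large. These operations act on disjoint sets, so any coupling of them defines a random permutation.

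For each parity, we must couple fewer than $K$ experiments and at most $b$ uniform distributions, since unpaired classes of equal size can share an offset. Lemma 4 applies with $B=4b$ and $w=O(\log b)$. Using it with $\varepsilon/2$, we obtain a random permutation matrix $Q_2$ taking $O_\varepsilon(K^{1+\varepsilon})$ values.

The shifts make $\mathbb E[Q_2]y$ constant on each class. Each experiment runs with probability $1/2$, so the sum on class $C_j$ of a large zone is

$$(E_j-E_{j-1})-\tfrac12(2E_j)+\tfrac12(2E_{j-1})=0.$$

The class sums in the other zones were already zero. Thus $\mathbb E[Q_2]y=0$.

*Step 4: composition.* Draw $Q_1$ and $Q_2$ independently. Then $\mathbb E[Q_2Q_1]x=\mathbb E[Q_2]y=0$, and $Q_2Q_1$ takes $O_\varepsilon(\eta K^{1+\varepsilon})$ values. Multiplying by $|\Theta_I|$ gives the bound.

For rational data, $\eta$ is polynomial in the input length. The forest of Lemma 3 takes at most $n$ iterations of additions and comparisons, and the vertex in Step 1 is found by linear programming. The construction in Lemma 4 enumerates sets of polynomial size and uses rational weights of polynomial bit length. The whole construction therefore takes polynomial time. □

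### Proof of Theorem 2

The vector $\xi^0$ is strictly increasing, so the game is tie-free and has one zone. Put $b=gh=\sqrt n$ and $R=4n$. Let $z\in\mathbb R^n$ consist of:

- $g$ copies of each of $R,R^2,\dots,R^h$;
- $n-b-1$ copies of $-1$;
- one entry $-W$, chosen so that the sum is zero.

There are at least two positive entries and each exceeds $n$, so $R^h\le W\le bR^h$. Take the rates $1/2+z_j/(2W)$, sorted. Then $\gamma=1/(2W)$, $\eta=\Theta(h\log n)$, and $\beta=b$.

We verify (2) with $k=b$, in the scale of $z$. Let $X$ be the total positive mass. We have $X^+(bt)=X$ for all $t\ge1$, and $X^-(bt)=X$ for $t\ge b$. For $t<b$, we have $X^+(t)\le X-R<W=X^-(1)$. Thus $\kappa\le b$ and $K=b$.

Consider an optimal strategy with $k=s(\Gamma)\le n$ plans. By Lemma 1, the expected entry of $z$ at every location is zero. At least $n-k$ locations never receive $-W$. Fix one, and let $\alpha$ be its probability of receiving a positive entry. The positive entries contribute exactly $1-\alpha$ to its expectation. Since $R\alpha\le1-\alpha$, this contribution lies in $[1/2,1]$. Hence some plan, of probability $\lambda$, places there an entry $R^j$ with

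$$\frac1{2n}\le\lambda R^j\le1.$$

As $R>2n$, a given plan satisfies these inequalities for at most one $j$. It can therefore account for at most $g$ locations. It follows that $n-k\le gk$, so $k\ge n/(g+1)\ge hb/2$.

Finally, the rate vectors that can be equalized with fewer than $hb/2$ plans form a closed set, by compactness of the simplex. The lower bound thus holds for all nearby rate vectors. The signs of the deviations, the strict inequalities above, and the estimate of $\eta$ also persist nearby. This gives a set of positive measure. □

### Proof of Corollary 1

The sorted rates have a joint density, so Proposition 1 gives the lower bound almost surely.

Fix all draws but one. The remaining draw ranges over at most $n$ intervals on which its rank is constant. On each interval, its deviation is identically zero if its zone is a singleton. Otherwise the deviation is affine in the draw, with slope $1-1/n_i\ge1/2$. The probability that this deviation has magnitude in $(0,\delta)$ is therefore at most $4nD\delta$.

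A union bound with $\delta=1/(Dn^3)$ shows that $\eta\le\log_2(2Dn^4)$ with probability at least $1-4/n$. Theorem 1 completes the proof. □

### Proof of Corollary 2

Let $n\ge2$. Almost surely the rates are distinct and $\xi^0$ is strictly increasing. The game is then tie-free with one active zone, and $\beta=\lceil\sqrt n\rceil$.

By the law of large numbers, $X_1/n$ converges in probability to half the mean absolute deviation of the rate distribution, which is positive. So (4) gives $\kappa=O(1)$ with probability tending to one. Corollary 1 now proves both claims for the inspector.

By the Fact, any adversary strategy with constant $\xi$ is optimal. If $\xi$ is not constant, the inspector can sort the distinct rates in the same order as $\xi$. This earns strictly more than the average over all permutations, which is the value of the game. The optimal adversary strategies are thus exactly those with constant $\xi$.

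Apply Lemma 2 with one column per item and one incidence matrix per allocation plan. There are finitely many supports. So, almost surely, every optimal strategy with $k$ plans satisfies $\lceil n/k\rceil\le k$, that is, $k\ge\sqrt n$.

For the upper bound, bundle the items into $n$ sets of size $c$, in the order in which they were drawn. The bundle averages are i.i.d. with a fixed bounded density on $[0,1]$. Apply the inspector's result with these averages in place of the rates. With probability tending to one, it gives a distribution on at most $n^{1/2+\varepsilon}$ permutations of the bundles that makes $\xi$ constant. Together with the inspector's strategy, this is the required equilibrium. □
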